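# On the Impact of Depth on Instance Difficulty in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) rank training instances by their adversarial loss averaged over training. They describe the hard instances both as support vectors and as atypical members of their class, and they observe that the ranking barely depends on the architecture or the training duration. We ask what this ranking measures, and show that the answer depends on depth. In homogeneous networks with at most two layers, the average losses become proportional to max-margin multipliers. From three layers on, this link is lost: two linear networks can learn the same classifier while ranking all but one instance in any two prescribed orders. For deep linear networks we prove a phase transition at initialization gain 1. Above it, the multipliers reappear. At or below it, on every robustly separable training set, the rescaled score differences have a limit that is independent of architecture and duration and is fixed before margin maximization begins. If the adversarial mean of the data separates them, the limiting ranking is given by correlation with that mean, and we find the sharp rate of convergence.

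**Keywords:** Instance difficulty, adversarial training, depth, implicit bias, support vectors.

## 1 Introduction

The robust test error of adversarial training often rises late in training (Rice et al., 2020). Liu et al. (2024) attribute this to the fitting of hard instances. They measure hardness by averaging an instance's adversarial loss over all epochs and taking its percentile in the training set.

They describe the resulting hard instances in two ways. In their linear analysis, these are the support vectors, which determine the final classifier. In their image experiments, these are the least typical members of a class. The descriptions are not equivalent: a support vector can be typical, and an atypical instance can have no influence on the final classifier. They also report that the ranking is almost unchanged across architectures and training durations. We ask which description the metric follows, and where this stability can come from.

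**Contributions.**

1. For homogeneous networks, including ReLU networks, we show that the metric recovers max-margin multipliers up to depth two. At depth three, the two rankings can be unrelated.
2. For linear networks, we determine the large-depth limit of the metric at every initialization gain, for every robustly separable training set and every $l_p$ budget.
3. When the adversarial mean separates the data, we obtain a formula for the ranking that requires no training. Its error bound is sharp, holds at all durations, and does not grow with the dimension or the sample size.

**Notation and terminology.** The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^m\times\{\pm1\}$, with $n\ge2$ and $z_i=y_ix_i$. The adversarial budget is $\mathcal S=\{\Delta:\|\Delta\|_p\le\epsilon\}$, where $1\le p\le\infty$ and $\epsilon\ge0$. Unmarked norms are Euclidean. The adversarial margin of a model $f_\theta$ is
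$$q_i(\theta)=\min_{\Delta\in\mathcal S}y_if_\theta(x_i+\Delta).$$
Let $\ell(q)=\log(1+e^{-q})$, $\ell_i=\ell(q_i)$ and $\mathcal L=\sum_i\ell_i$. Training is the gradient flow
$$\dot\theta\in-\partial\mathcal L(\theta),\tag{1}$$
where $\partial$ is the Clarke subdifferential. We put $g_i=-\ell'(q_i)$, $G=\sum_ig_i$ and $\pi_i=g_i/G$. Appendix A lists the main symbols.

## 2 Related Work

Many difficulty scores are computed from training dynamics, including forgetting events, which Toneva et al. (2019) liken to support vectors, and the area under the margin (Pleiss et al., 2020). Ravikumar et al. (2025) bound memorization by cumulative loss. Sorscher et al. (2022) instead use the distance to a class prototype. The agreement of such scores across models was studied empirically by Wu et al. (2021) and Kwok et al. (2024). Hacohen and Weinshall (2022) explain a shared learning order through the principal components of the data. To our knowledge, the dependence of the average-loss ranking on depth has not been determined.

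The closest theory concerns implicit bias. For clean logistic regression, Soudry et al. (2018) and Ji and Telgarsky (2021) relate the late losses to the dual solution of the support vector machine. This is essentially the case $L=1$, $\epsilon=0$ of Theorem 4(a). Lyu and Li (2020) and Ji and Telgarsky (2020) treat homogeneous networks, and Lyu and Zhu (2022) treat their adversarial training. Whether the total loss is integrable in time can already be read from the rates of Lyu and Li. These results describe the end of training. Our main theorems compute the individual scores when the end of training contributes almost nothing to them.

We use the standard reduction of linear networks (Saxe et al., 2014; Arora et al., 2018) and a time change in the spirit of Azulay et al. (2021). The fact that networks with small outputs first increase the average margin is known from work on early alignment (Maennel et al., 2018; Kumar and Haupt, 2024).

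## 3 Two Readings of the Difficulty Metric

The *score* of instance $i$ after training for time $T$ is
$$A_i(T)=\int_0^T\ell_i\,dt .$$
In continuous time, the difficulty of Liu et al. (2024) is the percentile
$$d_T(i)=\tfrac1n\#\{j:A_j(T)<A_i(T)\}+\tfrac1{2n}\#\{j:A_j(T)=A_i(T)\}.$$
Their *D-distance* between two rankings is $\frac1n\sum_i|d(i)-\tilde d(i)|$.

Until Section 5.2 we study linear networks $f_\theta(x)=W_L\cdots W_1x=w^\top x$, whose hidden layers have any common width. At initialization, $W_1=0$, each middle layer is $\sigma$ times an orthogonal matrix, and the last layer has norm $\sigma$. We call $\sigma>0$ the *gain*. The case $L=1$ is logistic regression started at zero. Gain 1 with identity matrices gives a linear residual network.

Here $q_i(w)=z_i^\top w-h(w)$, where $h(w)=\max_{\Delta\in\mathcal S}\Delta^\top w$.

**Assumption 1.** *The set $\mathcal C=\operatorname{conv}\{z_1,\dots,z_n\}+\mathcal S$ lies in the unit ball and does not contain $0$.*

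The first condition normalizes the inputs. The second is linear separability under the budget.

**Definition 2.** *Let $v_*$ be the point of $\mathcal C$ of smallest norm. Put $\gamma=\|v_*\|$ and $u_*=v_*/\gamma$. A **multiplier** is a probability vector $\lambda$ with $v_*\in\sum_i\lambda_iz_i+\mathcal S$.*

*Let $\bar z=\frac1n\sum_iz_i$. The **adversarial mean** $v_0$ is the point of $\bar z+\mathcal S$ of smallest norm. Put $\mu=\|v_0\|$ and $u_0=v_0/\mu$. The **typicality** of instance $i$ is $s_i=z_i^\top u_0$.*

Among unit vectors, $u_*$ maximizes the smallest adversarial margin, with value $\gamma$. Multipliers are supported on the instances that attain this margin, the support vectors. The vector $u_0$ maximizes the average adversarial margin, with value $\mu\ge\gamma$. The two readings of "hard" are therefore "large $\lambda_i$" and "small $s_i$".

## 4 One More Layer Can Reverse the Ranking

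All these networks converge in direction to the same classifier $u_*$ (Theorem 4). Their rankings can nevertheless be prescribed separately.

**Theorem 3.** *Fix $\sigma\le1$, an $l_2$ budget with $\epsilon\le0.1$, and two orderings of $\{1,\dots,n-1\}$. There are $n$ linearly independent instances satisfying Assumption 1 with the following property. After sufficiently long training, the networks of depth 1 and 2 rank the first $n-1$ instances by the first ordering, and every network of depth $L\ge3$ ranks them by the second.*

The proof is in Appendix B.5. Opposite orderings give a D-distance of $1/2-O(1/n)$, and $1/2$ is an upper bound for any two orderings. Independence of the architecture therefore does not follow from learning the same classifier.

## 5 Theoretical Analysis

We first determine the limits of the scores for linear networks, and then turn to nonlinear ones.

### 5.1 Linear Models

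The first theorem gives two regimes in which the support vector reading is correct.

**Theorem 4.** *Under Assumption 1, $w/\|w\|\to u_*$ for every $L$ and $\sigma$, and $\sum_iA_i(\infty)$ is finite exactly when $L\ge3$. Every limit point of $A(T)/\sum_iA_i(T)$ is a multiplier in each of these regimes:*

*(a) $L\le2$ and $\sigma$ are fixed, and $T\to\infty$;*

*(b) $\sigma>1$ is fixed, $T=\infty$, and $L\to\infty$.*

The proof is in Appendix B.2. For the remaining regime, define $r_*>0$ and the *effective depth* $N$ by
$$r_*(\sigma^2+r_*^2)^{(L-1)/2}=1,\qquad N=1+(L-1)\frac{r_*^2}{\sigma^2+r_*^2}.\tag{2}$$
The number $r_*$ is the norm of the first layer when $\|w\|=1$. Solving (2) as $L\to\infty$ gives:

| Gain | $r_*^2$ | Effective depth |
|---|---|---|
| $\sigma<1$ | $\to1-\sigma^2$ | $N\sim(1-\sigma^2)L$ |
| $\sigma=1$ | $\sim(\log L)/L$ | $N\sim\log L$ |
| $\sigma>1$ | $\le\sigma^{-2(L-1)}$ | $N\to1$ |

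The limit for $\sigma\le1$ is described by a flow that does not refer to any network.

**Definition 5.** *Let $\Omega=\{u:\min_iq_i(u)<0<\sum_iq_i(u)\}$. For $u\in\Omega$, let $\rho^\circ(u)>0$ minimize $\rho\mapsto\sum_i\ell(\rho q_i(u))$. The **calibrated flow** is*
$$u'\in\sum_i\pi_iz_i-\partial h(u),\qquad u(0)=u_0,\tag{3}$$
*with $\pi_i$, $\ell_i$ and $G$ evaluated at $w=\rho^\circ(u)u$. Let $\tau_e$ be its exit time from $\Omega$, with $\tau_e=0$ if $u_0\notin\Omega$. The **deep score** is*
$$D_i=-\frac{s_i}{2n\mu}+\int_0^{\tau_e}\frac{\ell_i}{\rho^\circ G}\,d\tau .$$

The proof of the next theorem shows that this flow is well defined, stays on the unit sphere, and stops at the first moment when no margin is negative.

**Theorem 6.** *Fix a training set satisfying Assumption 1. Take any sequence of networks with $N\to\infty$, and any durations $T\in(0,\infty]$ at which $\mathcal L<\log2$. Then, for all $i$ and $j$,*
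$$\frac{A_i(T)-A_j(T)}{r_*^2}\longrightarrow D_i-D_j .$$

The proof is in Appendix B.3. If the $D_i$ are distinct, all sufficiently deep networks with gain at most 1 produce exactly the same ranking once their loss is below $\log 2$. The later movement of the classifier toward $u_*$ contributes nothing to the limit.

The two terms of $D_i$ come from two phases. While $\|w\|$ is small, the instances have almost equal weights and the network follows the adversarial mean. Their losses differ only slightly, but this phase lasts long enough to matter. If some margin is still negative, $\|w\|$ then tracks its best value while the direction rotates. If none is, only typicality remains, and we can give the exact rate.

**Theorem 7.** *Under Assumption 1, suppose that $q_i(u_0)\ge\gamma_0>0$ for all $i$. There is a constant $C$, depending only on $\gamma_0$, for which the following holds. If $N\ge C\log\log(8n)$, there are $e_1,\dots,e_n\ge0$ with*
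$$\frac1n\sum_je_j\le C\,\frac{\log^2N}{N^2}$$
*such that*
$$s_i<s_j-e_j\quad\Longrightarrow\quad A_i(T)>A_j(T)\ \text{ for every }T\in(0,\infty].$$
*The rate is sharp. There are absolute constants $c,\gamma_0>0$ such that, for every network with large $N$, some set of three instances satisfies the hypothesis and has both $s_1-s_2\ge c\log^2N/N^2$ and $A_1(\infty)>A_2(\infty)$.*

The rate is of order $(\log L/L)^2$ for $\sigma<1$, and $(\log\log L/\log L)^2$ for $\sigma=1$.

**Corollary 8.** *Under the conditions of Theorem 7, suppose that every interval of length $\delta\ge0$ contains at most $n(B\delta+B_0)$ of the values $s_i$. At every duration, the D-distance between $d_T$ and the percentile ranking of $-s_i$ is at most $2BC\log^2N/N^2+2B_0$.*

Both statements are proved in Appendix B.4.

### 5.2 General Nonlinear Models

The threshold between two and three layers does not require linearity or a particular initialization.

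**Assumption 9.** *The function $f_\theta(x)$ is locally Lipschitz and semialgebraic in $(\theta,x)$, and positively homogeneous of order $L\ge1$ in $\theta$.*

This covers bias-free ReLU networks with $L$ layers, including convolutions and pooling. The margins $q_i$ are then locally Lipschitz, $L$-homogeneous, and definable in the real field with exponentiation.

Suppose that $\mathcal L(\theta(t_0))<\log2$. We apply two published results to the functions $q_i$.

- Lyu and Li (2020, Theorem 4.1 and its logistic version in Appendix A) show that $\mathcal L\to0$, that $\|\theta\|\to\infty$, and that $\ell^{-1}(\mathcal L)/\|\theta\|^L$ is nondecreasing after $t_0$.
- Ji and Telgarsky (2020, Theorem 3.1) show that $\theta/\|\theta\|$ has a limit $\bar\theta$.

Put $\bar\gamma=\min_iq_i(\bar\theta)>0$. The support vectors are the instances attaining this minimum. A multiplier is now a probability vector $\lambda$ on them with $L\bar\gamma\bar\theta\in\sum_i\lambda_i\partial q_i(\bar\theta)$.

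**Theorem 10.** *Under Assumption 9, suppose that $\mathcal L(\theta(t_0))<\log2$.*

*(a) If $L\le2$, then $\sum_iA_i(T)\to\infty$, the scores of all instances other than support vectors stay bounded, and every limit point of $A(T)/\sum_iA_i(T)$ is a multiplier.*

*(b) If $L>2$, then*
$$\sum_i\big(A_i(\infty)-A_i(t_0)\big)\le\frac{2\|\theta(t_0)\|^2}{L(L-2)\,\ell^{-1}(\mathcal L(\theta(t_0)))}.\tag{4}$$

*(c) For every $L$, the conclusions of (a) hold for the weighted scores $\int_{t_0}^T\|\theta\|^{L-2}\ell_i\,dt$.*

The proof is in Appendix B.6. The right side of (4) can be computed at time $t_0$. Two scores that differ by more than this amount keep their order forever.

The typicality formula also has a nonlinear counterpart, in which the features are learned.

**Corollary 11.** *Let $f_\phi$ satisfy Assumption 9 with order $k$ and margins $q_i(\phi)$, where $\sum_iq_i(\phi_0)>0$. Train $c_1\cdots c_Kf_\phi$ from $\phi_0$ and $c_1=\dots=c_K=\sigma\in(0,1)$. Suppose that*
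$$\phi'\in\tfrac1n\textstyle\sum_i\partial q_i(\phi),\qquad\phi(0)=\phi_0,\tag{5}$$
*has a unique solution up to the time $\tau_1$ at which $\|\phi\|^2=\|\phi_0\|^2+k(1-\sigma^2)$, and that all margins are positive at $\tau_1$. Then, as $K\to\infty$,*
$$A_i(\infty)-A_j(\infty)\longrightarrow\frac1n\int_0^{\tau_1}\big(q_j(\phi)-q_i(\phi)\big)\,d\tau .$$

The proof is in Appendix B.7. In this limit, hard instances are those with a small area under the margin in a run that weights all instances equally.

## 6 Case Study and Discussion

### 6.1 The Reported Properties of the Metric

Liu et al. (2024) measure D-distances below $0.036$ between deep architectures and between durations. They measure about $0.17$ between clean training and $l_\infty$ adversarial training. Theorems 6 and 7 give the same qualitative pattern: the limit depends on the data and the budget, and on nothing else.

In the setting of Theorem 7, the dependence on the budget is explicit. For $l_2$ attacks, $v_0=(1-\epsilon/\|\bar z\|)\bar z$, so typicality does not depend on $\epsilon$. For $l_\infty$ attacks,
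$$(v_0)_k=\operatorname{sign}(\bar z_k)\,(|\bar z_k|-\epsilon)_+ .$$
Typicality then ignores every coordinate whose mean is below the budget, which can change the ranking.

### 6.2 Hardness and Influence

From depth three on, a high score need not indicate influence on the final classifier. In the construction for Theorem 3, the easiest instance can have a larger multiplier than all but one of the others. If the purpose of a score is to find support vectors, Theorem 10(c) gives a correction that works at every depth.

Our results concern binary classification under gradient flow without weight decay. The general deep limit is proved for linear networks with the initialization of Section 3. It offers a mechanism for the observations on ResNets, but it is not a theorem about those experiments.

## 7 Conclusion

The average-loss ranking measures different things at different depths. Up to two layers, long training recovers max-margin multipliers. From three layers on, it need not. Deep linear networks with gain at most 1 converge to a common score that is complete when the data are first fitted. When the adversarial mean already fits them, this score ranks the instances by atypicality.

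## Appendix A. Notation

| Symbol | Defined in | Meaning |
|---|---|---|
| $q_i,\ \ell_i,\ \pi_i$ | Section 1 | Adversarial margin, loss, gradient weight |
| $A_i,\ d_T$ | Section 3 | Score and its percentile |
| $u_*,\ \gamma$ | Definition 2 | Max-margin direction and its margin |
| $u_0,\ \mu,\ s_i$ | Definition 2 | Mean direction, its average margin, typicality |
| $L,\ \sigma,\ N$ | Section 3, (2) | Depth, gain, effective depth |
| $D_i$ | Definition 5 | Deep score |
| $a,\ r,\ \Lambda,\ \tau$ | Lemma 12 | First layer, its norm, later layers' gain, new clock |

## Appendix B. Proofs in Theoretical Analysis

Dots denote derivatives in $t$, and primes on paths denote derivatives in $\tau$. Differential relations hold almost everywhere. Since $g_i=1-e^{-\ell_i}$, we have
$$\pi_i\le\ell_i/G\le(1+\ell_i)\pi_i .\tag{6}$$
If $\mathcal L<\log2$, all margins are positive, and they remain so because $\mathcal L$ decreases.

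### B.1 Preliminary Lemmas

**Lemma 12.** *For the networks of Section 3, $w=\Lambda a$, where $r=\|a\|$ and $\Lambda=(\sigma^2+r^2)^{(L-1)/2}$. In the clock $d\tau=\Lambda G\,dt$, which runs over $[0,\infty)$,*
$$a'\in\sum_i\pi_iz_i-\partial h(a),\qquad a(0)=0,\qquad A_i'=\frac{\ell_i}{G\Lambda}.\tag{7}$$
*Moreover $a'\in\mathcal C$, and for every vector $v$,*
$$a^\top a'=\sum_i\pi_iq_i(a),\qquad v^\top a'\ge\sum_i\pi_iq_i(v),\qquad\gamma\tau\le r\le\tau.\tag{8}$$

*Proof.* The map $a\mapsto\sum_i\pi_iz_i$ is bounded and locally Lipschitz, and $\partial h$ is maximal monotone. Hence the inclusion in (7) has a unique global solution (Brezis, 1973). The identity $\partial h(a)=\{\zeta\in\mathcal S:\zeta^\top a=h(a)\}$ gives $a'\in\mathcal C$ and the first two relations of (8). The third follows from $\|a'\|\le1$ and $u_*^\top a'\ge\gamma$.

For $L=1$, (7) is a time change of (1). For $L\ge2$, write $W_l(0)=\sigma O_l$ for the middle layers and $W_L(0)=\sigma o_{L-1}^\top$. Put $o_{l-1}=O_l^\top o_l$ and $c=(\sigma^2+r^2)^{1/2}$, and consider
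$$W_1=o_1a^\top,\qquad W_l=\sigma O_l+(c-\sigma)o_lo_{l-1}^\top,\qquad W_L=c\,o_{L-1}^\top .$$
Their product is $\Lambda a^\top$. Take $v=Ga'\in-\partial_w\mathcal L$. The corresponding negative subgradient is $\Lambda o_1v^\top$ in the first layer and $c^{L-2}(v^\top a)o_lo_{l-1}^\top$ in layer $l\ge2$, with $o_L=1$. Since $\dot a=\Lambda v$ and $c\dot c=a^\top\dot a$, these matrices solve (1).

The solution of (1) is unique, because $\mathcal L$ is a convex Lipschitz function of a smooth map and hence locally weakly convex. Finally, $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$, so $t\to\infty$ as $\tau\to\infty$. ∎

**Lemma 13.** *Let $X$ be $B$-Lipschitz and $\|v\|\le B$. Suppose that $\|X(\tau)-X(\tau_0)-(\tau-\tau_0)v\|\le\eta(\tau-\tau_0)$ whenever $\tau-\tau_0\ge H$. If $\omega\ge0$ is nonincreasing and integrable on an interval starting at $\tau_0$, then on that interval*
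$$\Big\|\int\omega\,(X'-v)\Big\|\le\eta\int\omega+2BH\omega(\tau_0).$$

*Proof.* Write $\omega=\int_0^{\omega(\tau_0)}\mathbf 1\{\omega>y\}\,dy$. Each set $\{\omega>y\}$ is an interval starting at $\tau_0$. The integral of $X'-v$ over it has norm at most $2BH$ plus $\eta$ times its length. ∎

### B.2 Proof of Theorem 4

Put $\kappa=\sigma^{1-L}$, so that $1/\Lambda\le\kappa$. Let $M=\max\{0,\min_iq_i(w)\}$. Then $M\le w^\top v_*$, because $\min_iq_i(w)=\min_{v\in\mathcal C}w^\top v$ and $a^\top v_*\ge\gamma^2\tau$.

From $G\ge e^{-M}/2$ and $g_i\le e^{-q_i}$ we get $\pi_i(q_i(w)-M)\le2/e<1$. By (8), this gives $a^\top a'\le a^\top v_*+n\kappa$. Also $v_*^\top(a'-v_*)\ge0$, since $a'\in\mathcal C$. Thus $(a-\tau v_*)^\top(a'-v_*)\le n\kappa$, and
$$\|a-\tau v_*\|^2\le2n\kappa\tau.\tag{9}$$
This proves $w/\|w\|\to u_*$ and $\mathcal L\to0$.

By (6) and (7), $\sum_iA_i(\infty)$ is within a factor $1+n$ of $\int_0^\infty d\tau/\Lambda$. By (8), this integral is finite exactly when $L\ge3$.

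Fix $\eta\in(0,\log2)$, and let $\tau_0$ be the time at which $\mathcal L=\eta$. Constants $C$ below depend only on $n,\gamma,\eta$. Before $\tau_0$ we have $G\ge\mathcal L/(1+\mathcal L)\ge\eta/2$. Since $-\dot{\mathcal L}\ge\|\dot a\|^2$,
$$-\mathcal L'\ge\Lambda G\gamma^2\ge\eta\gamma^2/(2\kappa).$$
Hence $\tau_0\le C\kappa$, and the scores at $\tau_0$ sum to at most $C\kappa^2$.

After $\tau_0$ the margins are positive, so $\omega=1/\Lambda$ is nonincreasing by (8). Put
$$I=\int_{\tau_0}^{\tau(T)}\omega,\qquad\bar\lambda=\frac1I\int_{\tau_0}^{\tau(T)}\omega\pi .$$
By (9), Lemma 13 applies to $X=a$ and $v=v_*$ with $H=C\kappa$. The weighted average of $a'$ lies in $\sum_i\bar\lambda_iz_i+\mathcal S$, so this set is within $\eta+C\kappa^2/I$ of $v_*$. By (6), the vector $\lambda=A(T)/\sum_iA_i(T)$ satisfies $\|\lambda-\bar\lambda\|_1\le2\eta+C\kappa^2/I$. Therefore
$$\operatorname{dist}\Big(v_*,\ \sum_i\lambda_iz_i+\mathcal S\Big)\le3\eta+C\kappa^2/I .$$

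In regime (a), $I\to\infty$. In regime (b), $\omega\ge\kappa e^{-1/2}$ for $\tau\le L^{-1/2}$. Thus $I\ge e^{-1/2}\kappa(L^{-1/2}-C\kappa)$, where $\kappa$ is exponentially small in $L$. In both cases $\kappa^2/I\to0$. Letting $\eta\to0$ completes the proof. ∎

### B.3 Proof of Theorem 6

In this subsection and the next, we divide $a$ and $\tau$ by $r_*$ and keep their names. The inclusion in (7) and the relations (8) are unchanged. We write $u=a/r$ and $\rho=\|w\|=P(r)$, where $P$ is increasing and $P(1)=1$.

**Lemma 14.** *In these variables:*

*(i) The quantity $rP'(r)/P(r)$ lies between $N$ and $Nr^2$. Hence $P(r)\le e^{-N(1-r)/2}$ for $r\le1$, and $r^N\le P(r)\le e^{N(r^2-1)/2}$ for $r\ge1$.*

*(ii) We have $e^{-2\rho}\le n\pi_i\le e^{2\rho}$, and $E(\tau):=\|a-\tau v_0\|\le\int_0^\tau\min\{2,4\rho\}$.*

*(iii) We have $(A_i-A_j)/r_*^2=\int_0^{\tau(T)}F_{ij}$, where*
$$F_{ij}=\frac r\rho\,\frac{\ell_i-\ell_j}G=\omega_{ij}\,(z_j-z_i)^\top a$$
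*for some $\omega_{ij}$ between $\pi_i$ and $\pi_j$. In particular, $|F_{ij}|\le\min\{2r,(1+n)r/\rho\}$.*

*Proof.* (i) The quantity equals $1+(L-1)r_*^2r^2/(\sigma^2+r_*^2r^2)$. It is nondecreasing, its ratio to $r^2$ is nonincreasing, and it equals $N$ at $r=1$. Integration gives the bounds on $P$.

(ii) The first claim holds because $|q_i(w)|\le\rho$ and $\log(-\ell')$ is 1-Lipschitz. It implies
$$\Big\|\sum_i\pi_iz_i-\bar z\Big\|\le2(1-e^{-2\rho})\le\min\{2,4\rho\}.$$
Minimality of $v_0$ gives $\bar z-v_0\in\partial h(\tau v_0)$. By monotonicity of $\partial h$, we obtain $E'\le\|\sum_i\pi_iz_i-\bar z\|$.

(iii) Use (7), the mean value theorem and (6). ∎

*The calibrated flow.* On $\Omega$, the function $\rho\mapsto\sum_i\ell(\rho q_i(u))$ has positive second derivative, decreases at $0$ and tends to infinity. Thus $\rho^\circ$ is well defined and locally Lipschitz, and (3) has a unique solution until it exits $\Omega$. Optimality of $\rho^\circ$ gives $u^\top u'=\sum_i\pi_iq_i(u)=0$, so $\|u\|=1$. Since $u_*^\top u'\ge\gamma$, the exit time is finite. The path is 1-Lipschitz and has an endpoint $\bar u$. If $\tau_e=0$, we put $\bar u=u_0$.

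Now let $N\to\infty$. The paths $a$ are 1-Lipschitz, so we may pass to a subsequence that converges locally uniformly to a path $a_\infty$. By Lemma 14 and (8), the functions $F_{ij}$ are dominated by $C\min\{1,\tau^{-2}\}$ once $N\ge3$. It remains to identify their pointwise limit.

*Step 1: inside the unit ball.* While $\|a_\infty\|<1$, Lemma 14 gives $\rho\to0$ and $E\to0$. Hence $a_\infty=\tau v_0$ on $[0,1/\mu]$. In the interior of this interval, $F_{ij}\to\tau\mu(s_j-s_i)/n$. The integral of this limit is $(s_j-s_i)/(2n\mu)$.

*Step 2: on the unit sphere.* Suppose that $u_0\in\Omega$, and consider an interval $[1/\mu,b]$ on which $a_\infty\in\Omega$. By (8),
$$r'=-G^{-1}\,\partial_\rho\textstyle\sum_i\ell(\rho q_i(u)).$$
Fix a small $\eta>0$. By strict convexity, compactness and $G\le n$, there is $c>0$ such that, for large $N$,
$$r'\ge c\ \text{ if }\rho\le\rho^\circ(u)-\eta,\qquad r'\le-c\ \text{ if }\rho\ge\rho^\circ(u)+\eta .$$
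By Lemma 14(i), the barriers $r_\pm=P^{-1}(\rho^\circ(u)\pm\eta)$ tend to 1 uniformly and have slopes $O(1/N)$. Since $r(1/\mu)\to1$, the radius enters $[r_-,r_+]$ within time $o(1)$ and cannot leave it. Therefore $\rho-\rho^\circ(u)\to0$ on $(1/\mu,b]$.

It follows that $a$ solves the inclusion in (3) up to an error that vanishes in $L^1$. Monotonicity of $\partial h$ and Gronwall's inequality show that $a_\infty(1/\mu+\cdot)$ is the calibrated flow on $[0,\tau_e]$. In the interior of this interval, $F_{ij}\to(\ell_i-\ell_j)/(\rho^\circ G)$.

The loss along the calibrated flow is a limit of decreasing losses, and it starts below $n\log2$. This keeps $\rho^\circ$ away from zero, so $D_i$ is finite.

It also shows that $q_i(\bar u)\ge0$ for all $i$. Otherwise the exit would require $\sum_iq_i(\bar u)=0$, and the negative margin would keep $\rho^\circ$ bounded. Jensen's inequality would then force the loss to tend to $n\log2$. If $\tau_e=0$, the same conclusion follows from $\sum_iq_i(u_0)=n\mu>0$.

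*Step 3: outside the unit ball.* Let $\bar\tau=1/\mu+\tau_e$. By (8), $\bar u^\top a'\ge0$ and $u_*^\top a'\ge\gamma$. For $\tau>\bar\tau$ we therefore have $a_\infty(\tau)=\bar u+v$, with $\bar u^\top v\ge0$ and $v\ne0$. Hence $\|a_\infty(\tau)\|>1$, so $\rho\to\infty$ and $F_{ij}\to0$.

In Steps 1 and 2 the limiting loss exceeds $\log2$. Durations with $\mathcal L<\log2$ thus satisfy $\liminf\tau(T)\ge\bar\tau$. Dominated convergence gives the limit $D_i-D_j$, which does not depend on the subsequence. ∎

### B.4 Proofs of Theorem 7 and Corollary 8

Constants depend only on $\gamma_0\le\gamma\le\mu$, and we may assume $N>128/\gamma_0^2$.

*Step 1: the margins stay positive.* Call a time *good* if $E\le\gamma_0r/4$. At such a time, $\|u-u_0\|\le2E/r\le\gamma_0/2$. Hence all $q_i(u)\ge\gamma_0/2$, and $r'\ge\gamma_0/2$. Small positive times are good, since $E=o(\tau)$.

As long as all times have been good and $r\le1$, Lemma 14 and the monotonicity of $P$ give
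$$E\le\frac8{\gamma_0}\int_0^rP\le\frac{8r}{\gamma_0}\int_0^1P\le\frac{16r}{\gamma_0N}<\frac{\gamma_0r}8.\tag{10}$$
Thus all times are good up to the first time $\tau_1\in[1,1/\gamma_0]$ at which $r=1$.

For $0\le y\le y_0:=\gamma_0/16$, the same continuity argument gives
$$E(\tau_1+y)\le\frac{16}{\gamma_0N}+2y<\frac{\gamma_0}4,\qquad r(\tau_1+y)\ge1+\frac{\gamma_0y}2.\tag{11}$$
At time $\tau_1+y_0$, the assumption on $N$ gives
$$\mathcal L\le n\exp\big(-\tfrac{\gamma_0}2(1+\gamma_0^2/32)^N\big)<\log2 .$$
The margins are therefore positive at all positive times. In particular, $r$ increases and $\ell_j/G\le2\pi_j$.

*Step 2: the advantage gained before $\tau_1$.* Let $\delta=s_j-s_i>0$. For $\tau\le\tau_1$ we have $\rho\le1$, so
$$nF_{ij}\ge e^{-2}\mu\delta\tau-2e^2E .$$
Integrating the first inequality of (10), and using $r'\ge\gamma_0/2$ and $r\le\tau$, we get
$$\int_0^\tau E\le\frac{16r^2}{\gamma_0^2}\int_0^1(1-y)P(ry)\,dy\le\frac{64\tau^2}{\gamma_0^2N^2}.$$
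Consequently,
$$\int_0^\tau F_{ij}\ge\frac{\tau^2}n\big(c_1\delta-C_1N^{-2}\big)\qquad(\tau\le\tau_1).\tag{12}$$

*Step 3: the advantage lost after $\tau_1$.* If $F_{ij}<0$, then $q_j<q_i$, and so $\omega_{ij}\le\pi_j$. The two expressions in Lemma 14(iii) give
$$F_{ij}\ge-2\pi_j\Psi,\qquad\Psi=\min\{E,r^{1-N}\}.$$
Define
$$e_j=\frac1{c_1}\Big(C_1N^{-2}+2n\int_{\tau_1}^\infty\pi_j\Psi\Big).$$
If $\delta>e_j$, then (12) and $\tau_1\ge1$ show that $\int_0^\tau F_{ij}>0$ for every $\tau\in(0,\infty]$.

Since $\sum_j\pi_j=1$, it remains to bound $\int_{\tau_1}^\infty\Psi$. Let $y_1=16\log N/(\gamma_0N)$, which is at most $y_0$ for large $N$. By (11),
$$\int_{\tau_1}^{\tau_1+y_1}E\le C\log^2N/N^2 .$$
After $\tau_1+y_1$ we have $r^{1-N}\le N^{-2}$, and always $r\ge\gamma_0\tau$. Splitting the integral at $2/\gamma_0$ gives
$$\int_{\tau_1+y_1}^\infty r^{1-N}\le CN^{-2}.\tag{13}$$
This proves the upper bound.

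*Step 4: sharpness.* Take $\epsilon=0$, $\delta=c_0\log^2N/N^2$ with $c_0\le1$, and
$$z_1=\tfrac18(1,0),\qquad z_2=\tfrac18(2,-1),\qquad z_3=\tfrac18(1,5+\delta).$$
Then $u_0$ is proportional to $(4,4+\delta)$. The hypothesis holds with an absolute $\gamma_0$. The difference $s_1-s_2$ is positive and of order $\delta$, while $s_3-s_1$ is bounded below. The constants that follow do not depend on $c_0$.

Put $X=(z_2-z_1)^\top a$, so that $F_{12}=\omega_{12}X$ and
$$64X'=\pi_1+3\pi_2-(4+\delta)\pi_3 .$$
Up to time $\tau_1+y_1$ we have $u=u_0+o(1)$. Hence $\pi_3\le\min\{\pi_1,\pi_2\}$, which gives $64X'\ge-\delta$ and $X\ge-C\delta$.

We also have $\pi_3\le2e^{-c\rho}$ there. By (11), this is at most $1/12$ at time $\tau_1+y$ when $C/N\le y\le y_1$. In this range $64X'\ge1/2$.

Let $y_2=\log N/(4N)$. For $y\in[y_2/2,y_2]$ we obtain $X\ge c\log N/N$. On the same interval, (11) and Lemma 14(i) give $X\le C\log N/N$ and $\rho\le\sqrt N$. The first two margins therefore differ by $o(1)$, so $\omega_{12}\ge1/4$. Together with (13),
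$$\int_0^\infty F_{12}\ge c\,\frac{\log^2N}{N^2}-C\delta-\frac C{N^2}.$$
This is positive for small $c_0$ and large $N$. ∎

*Proof of Corollary 8.* Consider a pair with $s_i\le s_j$ that the two rankings compare differently. By Theorem 7, $s_i\in[s_j-e_j,s_j]$. There are at most $\sum_jn(Be_j+B_0)$ such pairs, and each contributes at most $2/n^2$ to the D-distance. ∎

### B.5 Proof of Theorem 3

Choose distinct $\lambda_1,\dots,\lambda_{n-1}>0$ with sum $1/3$, larger for instances that are harder in the first ordering. Put $\lambda_n=2/3$.

Choose distinct $\beta_1,\dots,\beta_{n-1}\in(0,1)$, smaller for instances that are harder in the second ordering. Put $\beta_n=-\frac32\sum_{i<n}\lambda_i\beta_i$. Then $\sum_i\lambda_i\beta_i=0$. Since $|\beta_n|\le\frac12\max_{i<n}\beta_i$, the unweighted mean $\bar\beta$ is positive.

With $\mathbf 1_i$ the $i$-th basis vector of $\mathbb R^n$, define
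$$z_i=\tfrac12\big(1,\ \beta_i,\ \delta\lambda_i^{-1/2}\mathbf 1_i\big).$$
At $\delta=0$,
$$s_i=\frac{1+\beta_i\bar\beta}{2(1+\bar\beta^2)^{1/2}}>0.17,$$
and $s_i$ increases strictly with $\beta_i$. For small $\delta$, Assumption 1 therefore holds, and so does the hypothesis of Theorem 7 with $\gamma_0=0.05$.

*Depths 1 and 2.* For $\delta>0$, the $z_i$ are linearly independent. The vector $\tilde z=\sum_i\lambda_iz_i$ satisfies
$$z_j^\top\tilde z=(1+\delta^2)/4=\|\tilde z\|^2\qquad\text{for all }j.$$
It is thus the point of smallest norm in their convex hull. As the budget is a Euclidean ball, $\lambda$ is the only multiplier. Theorem 4(a) gives the first ordering.

*Large depths.* Since $\sigma\le1$, we have $N\to\infty$ as $L\to\infty$. Theorem 7 gives the second ordering for all $L\ge L_0$, with the same $L_0$ for all small $\delta$.

*Depths $3\le L<L_0$.* First take $\delta=0$. For $\tau>0$, the second coordinate of $a$ satisfies
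$$a_2'=\tfrac12\textstyle\sum_i\pi_i\beta_i-\epsilon a_2/r .$$
Whenever $a_2\le0$, the weights $\pi_i$ are nondecreasing in $\beta_i$, so $a_2'\ge\bar\beta/2$. Since $a_2(0)=0$, it follows that $a_2>0$ for all $\tau>0$. Hence $\beta_i<\beta_j$ implies $A_i(\infty)>A_j(\infty)$.

By monotonicity of $\partial h$ and Gronwall's inequality, the solution of (7) depends continuously on $\delta$ on bounded intervals. The integrands $A_i'$ are dominated by $(1+n)(\sigma^2+\gamma_0^2\tau^2)^{-(L-1)/2}$, which is integrable for $L\ge3$. The strict inequalities therefore persist for small $\delta>0$ and large $T$. There are finitely many such depths, so one value of $\delta$ works for all of them. ∎

### B.6 Proof of Theorem 10

Write $R=\|\theta\|$ and $u=\theta/R$. Homogeneity gives $\partial q_i(\theta)=R^{L-1}\partial q_i(u)$, and $v^\top\theta=Lq_i(\theta)$ for all $v\in\partial q_i(\theta)$.

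*Part (b).* Let $R_0=R(t_0)$ and $M_0=\ell^{-1}(\mathcal L(\theta(t_0)))$. After $t_0$, we have $G\ge\mathcal L/2$ and
$$\min_iq_i\ge\ell^{-1}(\mathcal L)\ge M_0(R/R_0)^L .$$
Therefore
$$R\dot R=L\sum_ig_iq_i\ge\tfrac12L\,\mathcal L\,M_0(R/R_0)^L .$$
It follows that $\int_{t_0}^\infty\mathcal L\,dt\le\frac{2R_0^L}{LM_0}\int_{R_0}^\infty R^{1-L}dR$, which is (4).

*Parts (a) and (c).* After $t_0$, use the clock $d\tau=GR^{L-1}dt$. Then $\theta'\in\sum_i\pi_i\partial q_i(u)$ is bounded. If $i$ is not a support vector, then $\pi_i\le2e^{-cR^L}$ eventually, for some $c>0$. Hence
$$R'=L\sum_i\pi_iq_i(u)\to L\bar\gamma .$$
As $R\to\infty$, we obtain $\tau\to\infty$ and $\theta/\tau\to L\bar\gamma\bar\theta$.

By (6), each score has derivative $(1+o(1))\,\omega\pi_i$, where $\omega=R^{1-L}$ in (a) and $\omega=R^{-1}$ in (c). In both cases $\omega$ is nonincreasing and has infinite integral. The total score diverges, and the scores outside the support stay bounded.

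Let $\lambda$ be a limit point of the normalized scores. It is also a limit point of the $\omega$-weighted averages of $\pi$. By Lemma 13, the weighted averages of $\theta'$ converge to $L\bar\gamma\bar\theta$.

Let $H_i$ be the support function of $\partial q_i(\bar\theta)$. Upper semicontinuity of the subdifferential gives $v^\top\theta'\le\sum_i\pi_iH_i(v)+o(1)$ for each fixed $v$. Averaging yields
$$L\bar\gamma\,v^\top\bar\theta\le\sum_i\lambda_iH_i(v)\qquad\text{for all }v.$$
This is equivalent to $L\bar\gamma\bar\theta\in\sum_i\lambda_i\partial q_i(\bar\theta)$. ∎

### B.7 Proof of Corollary 11

While the scalar layers are positive, the margins are $\Lambda q_i(\phi)$, with $\Lambda=\prod_lc_l$. Moreover,
$$c_l\dot c_l=\Lambda\sum_ig_iq_i(\phi)=\phi^\top\dot\phi/k .$$
All scalar layers thus have the same value $c$, with $c^2=\sigma^2+(\|\phi\|^2-\|\phi_0\|^2)/k$. In the clock $d\tau=\Lambda G\,dt$,
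$$\phi'\in\sum_i\pi_i\partial q_i(\phi),\qquad(A_i-A_j)'=\omega_{ij}\big(q_j(\phi)-q_i(\phi)\big),$$
with $\omega_{ij}$ between $\pi_i$ and $\pi_j$.

While $\sigma/2\le c\le2$, the paths are Lipschitz uniformly in $K$, so they have subsequential limits. As long as such a limit has $c<1$, we have $\Lambda\to0$ and $\pi_i\to1/n$. The subdifferentials are upper semicontinuous with compact convex values, so the limit solves (5) and equals its unique solution.

Along that solution, the chain rule for definable functions (Davis et al., 2020) gives $(\sum_iq_i)'=n\|\phi'\|^2\ge0$. Thus $\sum_iq_i$ stays positive, and $c$ increases until it reaches 1 at $\tau_1$. Dominated convergence gives the stated integral over $[0,\tau_1]$.

Fix a small $\eta>0$. For large $K$, all $q_i(\phi)$ are bounded below by a positive constant on $[\tau_1,\tau_1+\eta]$. This interval contributes $O(\eta)$ to $A_i-A_j$. At its end, $c$ exceeds 1 by an amount independent of $K$, so $\mathcal L\to0$ as $K\to\infty$.

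Apply (4) at that time, with $L=K+k$ and $\|\theta\|^2=O(K)$. The remaining scores tend to zero. Letting $\eta\to0$ completes the proof. ∎

## References

- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 2020.
- G. Hacohen and D. Weinshall. Principal components bias in over-parameterized linear models, and its manifestation in deep neural networks. JMLR, 2022.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
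- Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. Preprint, 2024.
- D. Kwok et al. Dataset difficulty and the role of inductive bias. arXiv:2401.01867, 2024.
- C. Liu, Z. Huang, M. Salzmann, T. Zhang and S. Süsstrunk. On the impact of hard adversarial instances on overfitting in adversarial training. JMLR, 2024. arXiv:2112.07324.
- B. Lyu and Z. Zhu. Implicit bias of adversarial training for deep neural networks. ICLR, 2022.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. Preprint, 2018.
- G. Pleiss, T. Zhang, E. Elenberg and K. Weinberger. Identifying mislabeled data using the area under the margin ranking. NeurIPS, 2020.
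- D. Ravikumar et al. Towards memorization estimation: fast, formal and free. ICML, 2025.
- L. Rice, E. Wong and Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- B. Sorscher et al. Beyond neural scaling laws: beating power law scaling via data pruning. NeurIPS, 2022.
- D. Soudry et al. The implicit bias of gradient descent on separable data. JMLR, 2018.
- M. Toneva et al. An empirical study of example forgetting during deep neural network learning. ICLR, 2019.
- X. Wu, E. Dyer and B. Neyshabur. When do curricula work? ICLR, 2021.
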